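# Local Low-Rank Geometry Implies a Global Likelihood-Informed Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension-reduced MCMC for Bayesian inverse problems comes in two forms. Position-specific algorithms truncate the Hessian of the log-likelihood at each state, while global algorithms work with one likelihood-informed subspace (LIS). The existence of a global subspace is commonly inferred from the decay of local Hessian spectra, although the local eigenvectors vary with the state. We show when this inference is valid and what it costs.

If the local Hessians have trace norm of order $L$, up to a Hilbert–Schmidt remainder $b$, and the squared gradient is also of order $L$, then a single subspace of dimension $r$ reproduces the posterior within Hellinger distance $C(b+L/\log r)$. The constant is universal, no convexity is needed, and the rate is optimal. For posteriors of bounded Sobolev regularity, mesh-independent local reduction is possible if and only if mesh-independent global reduction is. For local rank $k$ and effective polynomial degree $d$, the global dimension is governed by $(e+k/d)^{\Theta(d)}$, which yields algebraic rates under an analyticity condition. The results also certify eigenvalue thresholding of the averaged Gauss–Newton Hessian. They rest on a new dimension-free entropy inequality for vector fields on Gaussian space.

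## 1. Introduction

The posterior of a PDE-constrained inverse problem lives in a space whose dimension grows under mesh refinement. Function-space MCMC [7] is stable under refinement, but it needs Hessian information to cope with informative data [2, 21]. This information is affordable only in low-rank form.

There are two ways to obtain such a form. One may truncate the Hessian afresh at each state. Alternatively, one may average the local information into a single subspace, as in the LIS and active subspace methods [6, 8, 9]. Lan [19] develops both options, as DR-$\infty$-mMALA/mHMC and their adaptive versions. For trace-class Hessians, that paper bounds the effect of local truncation on a proposal in terms of the first discarded eigenvalue. In its elliptic example there are 25 observations and the local rank is set to 5, whereas the global subspace grows to about 95 dimensions.

For linear problems the two options coincide and are well understood [22]. For nonlinear problems it is not clear that local low rank says anything about a global subspace, since an average of rank-one projections in $\mathbb R^n$ can equal $I/n$. The certified bounds of Zahm et al. [24], and their refinements [10, 20], control the error by the discarded spectrum of an averaged matrix. They do not say when that spectrum is small in total.

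In this paper we prove that pointwise low rank of the Hessian forces a global subspace whose dimension is independent of the discretization. The reason is that a Hessian is the Jacobian of a vector field. We show that a vector field whose Jacobian has small trace norm cannot spread its values over too many directions.

There are four contributions. First, we prove this statement as a functional inequality (Theorem 3.1). Second, we derive a local-to-global bound and an equivalence between the two kinds of reduction (Theorem 4.1 and Corollary 4.2). Third, we determine how smoothness lowers the global dimension (Theorem 4.3), and we certify the subspaces that adaptive algorithms aim to compute (Corollary 4.6). Finally, we show that the rates are optimal and that the Gauss–Newton Hessian alone is not enough.

The closest results come from other areas. The theorems of Kahn–Kalai–Linial [17], Talagrand [23] and Friedgut [13], with their continuous versions [3, 18], find a few relevant *coordinates* under an $\ell^1$ bound on partial derivatives. Theorem 3.2 is a rotation-invariant, second-order counterpart. Low-dimensional approximation of norms and of convex sets of bounded width is proved in [11] by chaining. The exact algebraic problem, for polynomials with degenerate Hessian, goes back to Gordan and Noether [14].

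Section 2 recalls the two kinds of reduction. Section 3 states the Gaussian inequalities, and Section 4 applies them to posteriors. Section 5 gives the extremal examples, and Section 6 discusses what remains open. The proofs are in the appendices.

## 2. Review of Background

### 2.1 Bayesian Inverse Problems

We use whitened coordinates $v\in\mathbb R^n$, so the prior is $\gamma=\mathcal N(0,I)$. The posterior is
$$\frac{d\mu}{d\gamma}=Z^{-1}e^{-\Phi}=:f^2,\qquad f>0 .$$
With whitened Gaussian noise and forward map $\mathcal G$, the potential is $\Phi=\frac12|y-\mathcal G|^2$ and the Gauss–Newton Hessian is $H=D\mathcal G^{\mathsf T}D\mathcal G$. This form of $\Phi$ is assumed only where stated.

Throughout, $C$ and $c$ are positive universal constants, which may change from line to line. In particular, **they do not depend on $n$**. We write $\mathbb E$ for expectation under $\gamma$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$. The plain norm $\|\cdot\|$ is that of $L^2(\gamma)$, with the Hilbert–Schmidt norm used for matrix values.

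**Assumption 2.1.** The gradient of $\Phi$ is locally Lipschitz, and $f$ belongs to the Sobolev space $H^2(\gamma)$.

This assumption is in force for every posterior below. Almost everywhere,
$$\nabla f=-\tfrac12f\,\nabla\Phi,\qquad \nabla^2f=f\big(\tfrac14\nabla\Phi\nabla\Phi^{\mathsf T}-\tfrac12\nabla^2\Phi\big).\tag{2.1}$$
Let $f=\sum_{j\ge0}f_j$ be the Hermite expansion by degree, and put $N_s^2=\sum_j j^s\|f_j\|^2$. Then $\|\nabla f\|=N_1$ and $\|\nabla^2f\|^2=\sum_j j(j-1)\|f_j\|^2\le N_2^2$.

### 2.2 Position-Specific Reduction

Let $s_1(v)\ge s_2(v)\ge\cdots$ be the singular values of $\nabla^2\Phi(v)$. If the best rank-$k$ approximation is chosen separately at each state, the resulting error is
$$e_{\rm loc}(k)=\Big(\mathbb E_\mu\sum_{j>k}s_j(v)^2\Big)^{1/2}.$$
This quantity contains no information about eigenvectors.

### 2.3 Global Likelihood-Informed Subspaces

For a subspace $V$, let $P$ and $Q$ be the orthogonal projections onto $V$ and $V^\perp$. Let $\mathbb E_V$ be conditional expectation given $Pv$ under $\gamma$. The reduced posterior $\mu_V$ has density $\mathbb E_Vf^2$ with respect to $\gamma$. It is the product of the posterior marginal on $V$ and the prior on $V^\perp$. Define
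$$d_H(\mu,\mu_V)=\big\|f-\sqrt{\mathbb E_Vf^2}\big\|,\qquad e_{\rm glob}(r)=\inf_{\dim V\le r}d_H(\mu,\mu_V).$$
As in [10],
$$\|f-\mathbb E_Vf\|\le d_H(\mu,\mu_V)\le\sqrt2\,\|f-\mathbb E_Vf\|.\tag{2.2}$$
The first inequality holds because $\mathbb E_V$ is an orthogonal projection. The second follows from $d_H^2=2-2\mathbb E[\mathbb E_Vf\sqrt{\mathbb E_Vf^2}]\le2-2\|\mathbb E_Vf\|^2$.

Let $M=\mathbb E_\mu[\nabla\Phi\nabla\Phi^{\mathsf T}]=4\,\mathbb E[\nabla f\nabla f^{\mathsf T}]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $V_r$ be the span of $r$ leading eigenvectors. We set $\lambda_i=0$ for $i>n$, and $V_r=\mathbb R^n$ for $r\ge n$. Write
$$T(r)=\sum_{i>r}\lambda_i,\qquad \lambda_V=\|QMQ\|_{\rm op}.$$
The certificate of [24] for the prior $\gamma$ is
$$\mathrm{KL}(\mu\,\|\,\mu_{V_r})\le\tfrac12T(r).\tag{2.3}$$

## 3. Dimension Reduction in Gaussian Space

### 3.1 Vector Fields

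The following inequality is the source of all our upper bounds.

**Theorem 3.1.** *Let $F\in H^1(\gamma;\mathbb R^m)$, and let $DF=J_1+J_2$ be any decomposition of its Jacobian into square-integrable matrix fields. For all $\ell,\beta\ge1$,*
$$\|F\|^2\le C\Big(\frac{e^{-\beta}}{\ell}\,\mathbb E\big[|F|\,\|J_1\|_{\rm tr}\big]+\frac\beta\ell\|J_1\|^2+\|J_2\|^2+e^{\ell}\,\big\|\mathbb E[FF^{\mathsf T}]\big\|_{\rm op}\Big).\tag{3.1}$$
*The constant is independent of $m$ and $n$.*

*Proof.* See Appendix A. ∎

With $J_1=0$, this is a consequence of the Poincaré inequality. The point is the gain of $1/\ell$ on the trace-class part $J_1$, available whenever no single direction carries much of $F$. Neither $J_1$ nor its singular vectors need to be continuous.

### 3.2 Ridge Approximation

**Theorem 3.2.** *Let $g\in H^2(\gamma)$ and $\nabla^2g=A+B$, with $A$ and $B$ square-integrable. Put $a^2=\mathbb E\|A\|_{\rm tr}^2$. Let $V$ be a subspace such that $\|\theta\cdot\nabla g\|\le\tau$ for every unit vector $\theta\perp V$. Then, for all $\ell\ge1$,*
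$$\|g-\mathbb E_Vg\|\le C\Big(\|B\|+\frac a\ell+e^{\ell/2}\tau\Big).\tag{3.2}$$
*If $r\ge2$ and $V$ is spanned by $r$ leading eigenvectors of $\mathbb E[\nabla g\nabla g^{\mathsf T}]$, then*
$$\|g-\mathbb E_Vg\|\le C\Big(\|B\|+\frac a{\log r}\Big).\tag{3.3}$$

*Proof.* See Appendix B. ∎

## 4. From Local to Global Subspaces

### 4.1 Trace-Class Hessians

Let $\hat H(v)$ be any measurable local approximation to $\nabla^2\Phi(v)$. It may be the Hessian itself, the Gauss–Newton Hessian, or a truncation of either. Define
$$b^2=\mathbb E_\mu\|\nabla^2\Phi-\hat H\|_{\rm HS}^2,\qquad L^2=\mathbb E_\mu\big(|\nabla\Phi|^2+\|\hat H\|_{\rm tr}\big)^2,$$
and suppose that both are finite.

**Theorem 4.1.** *For every subspace $V$ and every $\ell\ge1$,*
$$d_H(\mu,\mu_V)\le C\Big(b+\frac L\ell+e^{\ell/2}\sqrt{\lambda_V}\Big).\tag{4.1}$$
*In particular, if $\lambda_V>0$, then*
$$d_H(\mu,\mu_V)\le C\Big(b+\sqrt{\lambda_V}+\frac{L}{\log(e+L/\sqrt{\lambda_V})}\Big).\tag{4.2}$$
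*Moreover, for every $r\ge2$,*
$$d_H(\mu,\mu_{V_r})\le C\Big(b+\frac L{\log r}\Big).\tag{4.3}$$

*Proof.* See Appendix C. ∎

Unlike (2.3), the bound (4.2) uses only the *largest* discarded eigenvalue. The right side of (4.3) uses only averages of pointwise scalar quantities. There is also a converse.

**Corollary 4.2.** *For $k\ge1$ and $r\ge2$,*
$$e_{\rm glob}(r)\le C\Big(e_{\rm loc}(k)+\frac{\sqrt k\,N_2}{\log r}\Big).$$
*If $N_3<\infty$, then*
$$e_{\rm loc}(r+1)\le2N_3^{2/3}\,e_{\rm glob}(r)^{1/3}.$$
*Consequently, for any family of posteriors, in arbitrary dimensions, on which $N_3$ is bounded,*
$$\lim_{k\to\infty}\sup_\mu e_{\rm loc}(k)=0\quad\Longleftrightarrow\quad\lim_{r\to\infty}\sup_\mu e_{\rm glob}(r)=0 .$$

*Proof.* See Appendix C. ∎

### 4.2 Smooth Likelihoods

Further smoothness improves the logarithmic rate and gives control of the whole tail $T(r)$. We measure the part of $f$ above degree $d$ by
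$$\omega(d)^2=\frac1d\sum_{j>d}j^2\|f_j\|^2 .$$

**Theorem 4.3.** *There is a universal constant $C_0$ with the following property. Let $k,d\ge1$ be integers and put $K=(e+k/d)^{C_0d}$. Then, for every $r\ge0$,*
$$T(r)\le C\big(e_{\rm loc}(k)^2+\omega(d)^2\big)+K\lambda_{r+1},\tag{4.4}$$
*and hence*
$$2\,\mathrm{KL}(\mu\,\|\,\mu_{V_r})\le T(r)\le C\big(e_{\rm loc}(k)^2+\omega(d)^2\big)+e^{-r/K}\operatorname{tr}M.\tag{4.5}$$

**Corollary 4.4.** *Suppose that $\sum_je^{2\alpha j}\|f_j\|^2\le S^2$ for some $\alpha\in(0,1]$. Then, for all $k,r\ge1$,*
$$\mathrm{KL}(\mu\,\|\,\mu_{V_r})\le C\,e_{\rm loc}(k)^2+C_\alpha S^2\,r^{-c\alpha/\log(e+k)},$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proofs.* See Appendix D. ∎

**Remark 4.5.** Theorem 3.1 also holds for $C^1$ fields under any image of $\gamma$ by a 1-Lipschitz map $\Psi$. It suffices to apply it to $F\circ\Psi$, since multiplication by $D\Psi$ increases none of the matrix norms. By Caffarelli's contraction theorem [4], this covers all 1-strongly log-concave measures.

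### 4.3 Adaptive Algorithms

The adaptive algorithms of [8, 19] estimate $\bar H=\mathbb E_\mu H$ from snapshots and discard its small eigenvalues. They then update the complement by the preconditioned Crank–Nicolson (pCN) proposal. The next result treats an idealized form of each step.

**Corollary 4.6.**

*(i) Assume Gaussian noise and put $W=2\,\mathbb E_\mu[\Phi|\nabla\Phi|^2]$. Let $V$ contain all eigenvectors of $\bar H$ with eigenvalue above $\vartheta$, where $0<W\vartheta\le e^{-4}$. Then*
$$d_H(\mu,\mu_V)\le C\Big(b+\frac{1+L}{\log(1/(W\vartheta))}\Big).$$

*(ii) Let $v_1,\dots,v_r$ be independent samples from $\mu$, with $r\ge2$. Let $V$ contain $\nabla\Phi(v_1),\dots,\nabla\Phi(v_r)$. With Gaussian noise, the sum of the ranges of the $H(v_i)$ is such a subspace. Then the expected value of $d_H(\mu,\mu_V)$ is at most $C(b+(1+L)/\log r)$.*

*(iii) For any $V$ and any $\rho\in[0,1)$, consider the Metropolis update with proposal*
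$$v'=Pv+\rho\,Qv+\sqrt{1-\rho^2}\,Q\xi,\qquad\xi\sim\gamma .$$
*Its stationary acceptance rate is at least $1-\sqrt2\,d_H(\mu,\mu_V)$.*

*Proof.* See Appendix C. ∎

## 5. Extremal Examples

The three propositions of this section are proved in Appendix E.

### 5.1 Threshold Observations

Given $\nu\in(0,1]$, choose $h$ so that $\gamma(|v_1|>h)=\nu/n$. For $t>0$, let
$$\mathcal G_i(v)=\sqrt t\,(|v_i|-h)_+,\quad i=1,\dots,n,\qquad y=0.\tag{5.1}$$
The potential is convex. Almost everywhere, its Hessian equals its Gauss–Newton Hessian, and is $t$ times the projection onto the coordinates with $|v_i|>h$. This is a soft version of the cube, which is the Gaussian analogue of the tribes function [12].

**Proposition 5.1.**

*(i) Take $\nu=1$, $n$ large, $0<t\le c\log n$ and $\hat H=H$. Then $b=0$, $L\le Ct$, $\lambda_1\le Ct^2/n$ and $e_{\rm loc}(k)^2\le Ct^2/(k+1)!$. Nevertheless,*
$$e_{\rm glob}(\lfloor n/2\rfloor)\ge\frac{ct}{\log n}.$$

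*(ii) Whatever constant $C$ is used in (4.4), the factor $K$ cannot be replaced by $e^{o(d)}$, even for $k=1$.*

Thus (4.2) and (4.3) are sharp, and no other choice of subspace improves the rate. When $b=0$, $\varepsilon$ is small and $L/\varepsilon$ is large, the worst-case dimension needed for Hellinger accuracy $\varepsilon$ is $\exp(\Theta(L/\varepsilon))$.

### 5.2 Multilinear Potentials

The next example adapts the classical polynomials with degenerate Hessian [14]. For $m\ge2$ and $q\ge1$, write $v=(x^1,\dots,x^q,z)$ with $x^j\in\mathbb R^m$ and $z\in(\mathbb R^m)^{\otimes q}$. Put
$$p(v)=m^{-q/2}\,z\cdot(x^1\otimes\cdots\otimes x^q),\qquad\Phi=-2\log(1+p^2).$$

**Proposition 5.2.** *With $k=2mq+1$ and $d=2q+2$, we have $e_{\rm loc}(k)=\omega(d)=0$, while*
$$e_{\rm glob}(\lfloor m^q/2\rfloor)\ge1/\sqrt6 .$$
*Any factor $K$ for which (4.4) holds for all $r$ must satisfy $K\ge\lfloor m^q/2\rfloor/\log(6d)$.*

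Here $m$ is comparable to $k/d$, and $q$ to $d$. Together with Proposition 5.1(ii), this shows that for large $d$ the factor $K$ in Theorem 4.3 is optimal up to the value of $C_0$.

### 5.3 A Radial Observation

**Proposition 5.3.** *Let $\mathcal G(v)=(|v|^2-n)/\sqrt{2n}$, $y=0$ and $\hat H=H$. Then $H$ has rank at most one, $L\le C$, and both $\bar H$ and $M$ have operator norm at most $C/n$. Yet, for every sequence $r_n=o(n)$,*
$$\liminf_{n\to\infty}e_{\rm glob}(r_n)^2\ge1-\tfrac{2\sqrt2}3>0 .$$

The term $b$ therefore cannot be removed. Having few observations makes the Gauss–Newton Hessian low rank, but does not by itself produce a global subspace.

## 6. Conclusion and Discussion

Under a uniform Sobolev bound, position-specific Hessian truncation and global subspace reduction are mesh-independent on exactly the same families of posteriors. Their costs can be very different. In Proposition 5.1(i) with $t=1$, a local rank of order $\log(1/\varepsilon)$ gives local error $\varepsilon$, while global error $\varepsilon$ can require $\exp(c/\varepsilon)$ dimensions. Smoothness narrows this gap by the amount described in Theorem 4.3.

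These are worst-case statements. The quantities $L$ and $N_s$ grow as the noise decreases, and a particular PDE model may need far fewer dimensions than our bounds allow. The results concern approximation error and acceptance rates, and do not bound mixing times. Two natural next steps are to extend Corollary 4.6(ii) to the dependent snapshots of an adaptive chain, and to compare the spectral gaps of the local and global samplers.

# Appendix: Proofs

## A. Proof of Theorem 3.1

We follow a matrix entropy, of the kind studied in [5], along the Ornstein–Uhlenbeck semigroup. This is the classical route to Gross's inequality [1]. The new ingredient is the trace-norm estimate in Step 4 and its use in bounding the entropy production.

Normalize $\|F\|=1$. Suppose that each of the four terms in the bracket of (3.1) is at most $c_0$. We derive a contradiction when $c_0$ is a small enough universal constant.

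**Step 1: truncation.** We have $\|DF\|^2\le4c_0\ell$ and $|\mathbb EF|^2\le\|\mathbb EFF^{\mathsf T}\|_{\rm op}\le c_0$. The Poincaré inequality gives $1\le c_0+4c_0\ell$. Hence $\ell\ge6$ if $c_0$ is small.

Gross's inequality [15], applied to $|F|$, gives
$$\mathbb E[|F|^2\log|F|^2]\le2\|DF\|^2\le8c_0\ell .$$
Since $x\log x\ge-1/e$,
$$\mathbb E\big[|F|^2;\ |F|^2>e^\ell\big]\le8c_0+\frac1{e\ell}\le\frac12 .$$

Replace $F$ by its projection onto the ball of radius $e^{\ell/2}$. This decreases $FF^{\mathsf T}$ in the semidefinite order and multiplies $DF$ on the left by a contraction. Multiply $J_1$ and $J_2$ by the same contraction. All four terms remain at most $c_0$, and now
$$|F|^2\le e^\ell,\qquad\tfrac12\le\|F\|^2\le1 .$$

**Step 2: entropy and its production.** Put $\delta=e^{-\ell}$ and
$$\eta(x)=(x+\delta)\log(1+x/\delta)-x .$$
On $[0,\infty)$ this function is convex and increasing, with $\eta(0)=0$ and $\eta(x)\le x^2/(2\delta)$.

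Jensen's inequality gives $\mathbb E\,\eta(|F|^2)\ge\eta(\frac12)\ge\frac\ell2-1$. The matrix $\mathbb EFF^{\mathsf T}$ has norm at most $\delta$ and trace at most 1, so $\operatorname{tr}\eta(\mathbb EFF^{\mathsf T})\le\frac12$. Therefore
$$\Gamma:=\mathbb E\operatorname{tr}\eta(FF^{\mathsf T})-\operatorname{tr}\eta(\mathbb EFF^{\mathsf T})\ge\frac\ell2-\frac32\ge\frac\ell4.\tag{A.1}$$

For $t>0$ and $v\in\mathbb R^n$, let $\langle\cdot\rangle$ denote the average over $\xi\sim\gamma$, with $F$, $J_1$ and $J_2$ evaluated at $e^{-t}v+\sqrt{1-e^{-2t}}\,\xi$. Define
$$R=\langle FF^{\mathsf T}\rangle,\qquad R_\delta=R+\delta I,\qquad D_i=\partial_{v_i}R,\qquad S_i=\partial_{v_i}\log R_\delta,$$
$$\mathcal I=\sum_i\operatorname{tr}(S_iD_i).$$
As $F$ is bounded, $R$ is smooth with bounded spatial derivatives for each $t>0$. It solves $\partial_tR=(\Delta-v\cdot\nabla)R$. Since $\eta'(R)=\log(R_\delta/\delta)$, integration by parts gives $\frac d{dt}\mathbb E\operatorname{tr}\eta(R)=-\mathbb E\,\mathcal I$.

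In $L^2(\gamma)$, $R$ tends to $FF^{\mathsf T}$ as $t\to0$ and to $\mathbb EFF^{\mathsf T}$ as $t\to\infty$. Thus
$$\Gamma=\int_0^\infty\mathbb E\,\mathcal I\,dt.\tag{A.2}$$

Fix $(t,v)$ until Step 6. With $\kappa=e^{-t}/\sqrt{1-e^{-2t}}$, the two standard formulas for the derivative of the semigroup are
$$D_i=e^{-t}\big\langle\partial_iF\,F^{\mathsf T}+F\,\partial_iF^{\mathsf T}\big\rangle=\kappa\,\big\langle\xi_i\,FF^{\mathsf T}\big\rangle.\tag{A.3}$$
Let $e_1,\dots,e_n$ be the standard basis. For a family $U=(U_i)$ of symmetric matrices not depending on $\xi$, and a matrix field $J$, put
$$\mathcal B(U,J)=\Big\langle\sum_iU_iF\cdot Je_i\Big\rangle .$$
The first formula in (A.3) gives
$$\mathcal I=2e^{-t}\big(\mathcal B(S,J_1)+\mathcal B(S,J_2)\big).\tag{A.4}$$

**Step 3: a Hilbert–Schmidt estimate.** Work in an eigenbasis of $R_\delta$, with eigenvalues $\rho_p\in[\delta,e^\ell+\delta]$. Put $s_{pq}=\log(\rho_p/\rho_q)$, so that $|s_{pq}|\le2\ell+1$. Let $\Lambda_{pq}=(\rho_p-\rho_q)/s_{pq}$ be the logarithmic mean, with $\Lambda_{pq}=\rho_p$ when $s_{pq}=0$. The formula for the derivative of the matrix logarithm gives
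$$(S_i)_{pq}=\frac{(D_i)_{pq}}{\Lambda_{pq}},\qquad\mathcal I=\sum_{i,p,q}\Lambda_{pq}(S_i)_{pq}^2 .$$
Since $1-e^{-s}\ge s/(1+s)$ for $s\ge0$, we have $\max(\rho_p,\rho_q)\le(1+|s_{pq}|)\Lambda_{pq}$.

Suppose that $|(U_i)_{pq}|\le|(S_i)_{pq}|$ for all indices, and that $(U_i)_{pq}=0$ whenever $|s_{pq}|>u$. Then
$$\sum_i\langle|U_iF|^2\rangle=\sum_i\operatorname{tr}(U_iRU_i)\le(1+u)\,\mathcal I .$$
By Cauchy–Schwarz,
$$|\mathcal B(U,J)|\le\big((1+u)\,\mathcal I\,\langle\|J\|_{\rm HS}^2\rangle\big)^{1/2}.\tag{A.5}$$

**Step 4: a trace-norm estimate.** Let $G_i=R_\delta^{-1/2}D_iR_\delta^{-1/2}$. We claim that, for every fixed vector $x$ and every fixed $m\times n$ matrix $J$,
$$\Big|\sum_iG_ix\cdot Je_i\Big|\le3\kappa\,|x|\,\big(\|J\|_{\rm tr}+\sqrt\ell\,\|J\|_{\rm HS}\big).\tag{A.6}$$

Take $|x|=1$ and put $\phi=R_\delta^{-1/2}F$. Then $\langle\phi\phi^{\mathsf T}\rangle\preceq I$ and $|\phi|^2\le e^{2\ell}$. The second formula in (A.3) gives $G_i=\kappa\langle\xi_i\phi\phi^{\mathsf T}\rangle$.

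Let $J=\sum_j\sigma_ju_jw_j^{\mathsf T}$ be a singular value decomposition. Put $\psi=(x\cdot\phi)^2$ and $m_j=\langle(w_j\cdot\xi)^2\psi\rangle$. Since $\langle(u_j\cdot\phi)^2\rangle\le1$, Cauchy–Schwarz gives
$$\Big|\sum_iG_ix\cdot Je_i\Big|=\kappa\Big|\sum_j\sigma_j\big\langle(w_j\cdot\xi)(x\cdot\phi)(u_j\cdot\phi)\big\rangle\Big|\le\kappa\sum_j\sigma_j\sqrt{m_j}.$$

To bound the $m_j$, let
$$\Xi=\frac14\sum_{j:\,m_j>2}\big((w_j\cdot\xi)^2-2\big).$$
The $w_j$ are orthonormal, so $\langle e^\Xi\rangle$ is a nonnegative power of $\sqrt{2/e}$ and is at most 1. Young's inequality says $\psi\,\Xi\le\psi\log\psi-\psi+e^\Xi$. Together with $\psi\le e^{2\ell}$ and $\langle\psi\rangle\le1$, it yields
$$\sum_j(m_j-2)_+\le4\langle\psi\,\Xi\rangle\le8\ell .$$
Hence $\sum_j\sigma_j\sqrt{m_j}\le\sqrt2\,\|J\|_{\rm tr}+\sqrt{8\ell}\,\|J\|_{\rm HS}$, which proves (A.6).

**Step 5: splitting by eigenvalue ratio.** The matrices $S_i$ and $G_i$ are related by
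$$(S_i)_{pq}=\varphi(s_{pq})\,(G_i)_{pq},\qquad\varphi(s)=\frac s{2\sinh(s/2)} .$$
Let $\chi(s)=\min\{1,(|s|-3\beta)_+\}$. Define $(S_i^{\rm far})_{pq}=\chi(s_{pq})(S_i)_{pq}$ and $S^{\rm near}=S-S^{\rm far}$.

We pass from $G$ to $S^{\rm far}$ by a Fourier representation, a familiar device for matrix means [16]. The even function $\chi\varphi$ has $H^1(\mathbb R)$ norm at most $C\beta e^{-3\beta/2}\le Ce^{-\beta}$. By Plancherel and Cauchy–Schwarz, there is a real function $w$ with
$$\chi(s)\varphi(s)=\int_{\mathbb R}w(y)\cos(ys)\,dy,\qquad\int_{\mathbb R}|w|\le Ce^{-\beta}.$$
The matrices $X_y=\cos(y\log R_\delta)$ and $Y_y=\sin(y\log R_\delta)$ are symmetric contractions. The addition formula for the cosine gives
$$S_i^{\rm far}=\int_{\mathbb R}w(y)\,\big(X_yG_iX_y+Y_yG_iY_y\big)\,dy .$$
For each value of $(F,J_1)$, apply (A.6) to the pairs $(X_yF,X_yJ_1)$ and $(Y_yF,Y_yJ_1)$. After averaging,
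$$|\mathcal B(S^{\rm far},J_1)|\le C\kappa e^{-\beta}\big\langle|F|\,(\|J_1\|_{\rm tr}+\sqrt\ell\,\|J_1\|_{\rm HS})\big\rangle.\tag{A.7}$$

**Step 6: conclusion.** In (A.4), use (A.7) for $\mathcal B(S^{\rm far},J_1)$. Use (A.5) with $u=3\beta+1$ for $\mathcal B(S^{\rm near},J_1)$, and with $u=2\ell+1$ for $\mathcal B(S,J_2)$. Absorbing the factors $\sqrt{\mathcal I}$ gives
$$\mathcal I\le Ce^{-t}\kappa\,e^{-\beta}\big\langle|F|(\|J_1\|_{\rm tr}+\sqrt\ell\,\|J_1\|_{\rm HS})\big\rangle+Ce^{-2t}\big\langle\beta\|J_1\|_{\rm HS}^2+\ell\|J_2\|_{\rm HS}^2\big\rangle .$$
The semigroup preserves $\gamma$, and $\int_0^\infty e^{-t}\kappa\,dt=1$. By (A.2),
$$\Gamma\le C\Big(e^{-\beta}\,\mathbb E[|F|\,\|J_1\|_{\rm tr}]+\sqrt\ell\,\|J_1\|+\beta\|J_1\|^2+\ell\|J_2\|^2\Big)\le C(c_0+\sqrt{c_0})\,\ell .$$
For small $c_0$ this contradicts (A.1). ∎

## B. Proof of Theorem 3.2

Put $\varepsilon=\|g-\mathbb E_Vg\|$. Let $\mathcal P_t$ be the Ornstein–Uhlenbeck semigroup acting only on the variables in $V^\perp$. Let $\varpi(dt)=(\pi t)^{-1/2}e^{-t}\,dt$, a probability measure on $(0,\infty)$, and define
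$$F=\int\mathcal P_t(Q\nabla g)\,\varpi(dt).$$

Expand $g=\sum_\alpha g_\alpha h_\alpha$ in orthonormal Hermite polynomials, using coordinates adapted to $V\oplus V^\perp$. Let $q_\alpha$ be the degree of $h_\alpha$ in the $V^\perp$ variables. The fields $Q\nabla h_\alpha$ are mutually orthogonal and have squared norm $q_\alpha$. For $q_\alpha\ge1$, they have total degree $|\alpha|-1$ and degree $q_\alpha-1$ in $V^\perp$.

Since $\int e^{-(q-1)t}\,\varpi(dt)=q^{-1/2}$, we obtain $F=\sum_{q_\alpha\ge1}g_\alpha q_\alpha^{-1/2}Q\nabla h_\alpha$. Consequently
$$\|F\|=\varepsilon,\qquad\|DF\|^2=\sum_{q_\alpha\ge1}(|\alpha|-1)g_\alpha^2\le\varepsilon\,\|\nabla^2g\|\le\varepsilon\,(a+\|B\|).$$
The first inequality uses Cauchy–Schwarz and $(j-1)^2\le j(j-1)$.

Differentiation gives $DF=J_1+J_2$, where
$$J_1=\int\mathcal P_t(QA)\,(P+e^{-t}Q)\,\varpi(dt),$$
and $J_2$ is defined in the same way from $B$. By Jensen's inequality,
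$$\mathbb E\|J_1\|_{\rm tr}^2\le a^2,\qquad\|J_2\|\le\|B\|,\qquad\|\mathbb EFF^{\mathsf T}\|_{\rm op}\le\tau^2 .$$
Also $\|J_1\|^2\le2\|DF\|^2+2\|B\|^2$. Theorem 3.1 with $\beta=1$ now gives
$$\varepsilon^2\le C\Big(\frac{\varepsilon\,(a+\|B\|)}\ell+\|B\|^2+e^\ell\tau^2\Big),$$
which implies (3.2).

For (3.3), note that $\mathbb E[\nabla g\nabla g^{\mathsf T}]$ is a rank-one perturbation of $\operatorname{Cov}(\nabla g)$. By the Poincaré inequality, this covariance has trace at most $\|\nabla^2g\|^2$. Eigenvalue interlacing therefore allows the choice $\tau=(a+\|B\|)/\sqrt r$. Take $\ell=\max\{1,\frac12\log r\}$ in (3.2). ∎

## C. Proofs of Theorem 4.1 and Corollaries 4.2 and 4.6

**Theorem 4.1.** By (2.1), $\nabla^2f=A+B$ with
$$A=f\big(\tfrac14\nabla\Phi\nabla\Phi^{\mathsf T}-\tfrac12\hat H\big),\qquad B=-\tfrac12f\,(\nabla^2\Phi-\hat H).$$
In the notation of Theorem 3.2, $a\le L/2$ and $\|B\|=b/2$, and we may take $\tau=\sqrt{\lambda_V}/2$. Together with (2.2), that theorem gives (4.1) and (4.3).

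For (4.2), put $x=L/\sqrt{\lambda_V}$ and $\ell=\log(e+x)$. Then use $\sqrt{e+x}\le C(1+x/\log(e+x))$. ∎

**Corollary 4.2.** Let $A$ be a measurable best approximation to $\nabla^2f$ of rank at most $k+1$, and let $B=\nabla^2f-A$. By (2.1),
$$\operatorname{rank}A\le2k,\qquad\|B\|\le\tfrac12e_{\rm loc}(k).\tag{C.1}$$
Moreover $\|A\|_{\rm tr}\le\sqrt{2k}\,\|\nabla^2f\|_{\rm HS}$. The first inequality now follows from (3.3) and (2.2).

For the second, let $\dim V\le r$ and $u=f-\mathbb E_Vf$. By (2.1),
$$\nabla^2\Phi=\Big(\tfrac12\nabla\Phi\nabla\Phi^{\mathsf T}-\frac2f\,\nabla^2\mathbb E_Vf\Big)-\frac2f\,\nabla^2u .$$
The matrix in brackets has rank at most $r+1$, so $e_{\rm loc}(r+1)\le2\|\nabla^2u\|$. The projection $\mathbb E_V$ preserves Hermite degree, so $\|u_j\|\le\|f_j\|$. Hölder's inequality gives
$$\|\nabla^2u\|^2\le\sum_jj^2\|u_j\|^2\le\|u\|^{2/3}N_3^{4/3}.$$
Apply (2.2) and minimize over $V$. The equivalence follows from the two inequalities and $N_2\le N_3$. ∎

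**Corollary 4.6.** (i) Since $\nabla\Phi=D\mathcal G^{\mathsf T}(\mathcal G-y)$, every unit vector $\theta$ satisfies
$$(\theta\cdot\nabla\Phi)^2\le|\nabla\Phi|\,\sqrt{2\Phi}\,\sqrt{\theta^{\mathsf T}H\theta}.$$
By Cauchy–Schwarz, $\lambda_V\le\sqrt{W\vartheta}$. Take $\ell=\frac14\log(1/(W\vartheta))$ in (4.1). The last term there is at most $(W\vartheta)^{1/8}\le C/\ell$.

(ii) Let $\hat M=r^{-1}\sum_i\nabla\Phi(v_i)\nabla\Phi(v_i)^{\mathsf T}$. Then $Q\hat MQ=0$, so $\lambda_V\le\|M-\hat M\|_{\rm HS}$. By independence, the expected value of this norm is at most
$$\big(\mathbb E_\mu|\nabla\Phi|^4/r\big)^{1/2}\le L/\sqrt r .$$
Take $\ell=\max\{1,\frac14\log r\}$ in (4.1). The last term there has expected value at most $C\sqrt L\,r^{-1/8}\le C(1+L)/\log r$.

(iii) The proposal is reversible for $\gamma$. With $v\sim\gamma$, the stationary acceptance rate therefore equals
$$\mathbb E\min\{f(v)^2,f(v')^2\}=1-\tfrac12\mathbb E\,|f(v)^2-f(v')^2|\ge1-\big(\mathbb E(f(v)-f(v'))^2\big)^{1/2}.$$
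The proposal operator is positive semidefinite and fixes all functions of $Pv$. Hence $\mathbb E(f(v)-f(v'))^2\le2\|f-\mathbb E_Vf\|^2$, and (2.2) completes the proof. ∎

## D. Proofs of Theorem 4.3 and Corollary 4.4

**Theorem 4.3.** Take $V=V_r$ and $F=Q\nabla f$. Then
$$\|F\|^2=\tfrac14T(r),\qquad\|\mathbb EFF^{\mathsf T}\|_{\rm op}=\tfrac14\lambda_{r+1},$$
$$\|DF\|^2=\sum_{j\ge1}(j-1)\|Q\nabla f_j\|^2\le d\,\big(\|F\|^2+\omega(d)^2\big).$$
With $A$ and $B$ as in (C.1), put $J_1=QA$ and $J_2=QB$. Write $\zeta^2=e_{\rm loc}(k)^2+\omega(d)^2$. Then
$$\|J_2\|\le\zeta,\qquad\|J_1\|^2\le2d\,(\|F\|^2+\zeta^2),\qquad\|J_1\|_{\rm tr}\le\sqrt{2k}\,\|J_1\|_{\rm HS}.$$
Choose $\beta=\log(e+k/d)$, so that $e^{-\beta}\sqrt{kd}\le d$. Theorem 3.1 gives, for a universal $C_1\ge1$,
$$\|F\|^2\le C_1\Big(\frac{\beta d}\ell\,(\|F\|^2+\zeta^2)+\zeta^2+e^\ell\lambda_{r+1}\Big).$$
Taking $\ell=2C_1\beta d$ and absorbing $\frac12\|F\|^2$ proves (4.4).

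Since $\lambda_{r+1}=T(r)-T(r+1)$, the bound (4.4) can be rewritten as
$$T(r+1)-C\zeta^2\le(1-1/K)\,\big(T(r)-C\zeta^2\big).$$
Iterate from $T(0)=\operatorname{tr}M$ and use (2.3) to obtain (4.5). ∎

**Corollary 4.4.** Let $d=\lfloor\log r/(2C_0\log(e+k))\rfloor$, so that
$$e^{-\alpha(d+1)}\le r^{-\alpha/(2C_0\log(e+k))}.$$
We have $\operatorname{tr}M=4N_1^2\le C_\alpha S^2$. By (2.3), this settles the case $d=0$. If $d\ge1$, then $K\le\sqrt r$ and $\omega(d)^2\le C_\alpha S^2e^{-\alpha(d+1)}$. Now apply (4.5). ∎

## E. Proofs of Propositions 5.1–5.3

**Proposition 5.1.** We use only $\nu=1$ and $\nu=n^{-1/2}$. In both cases $h^2\asymp\log n$. Put $g(s)=(|s|-h)_+$, and let $n_+$ be the number of indices with $|v_i|>h$. Gaussian tail estimates give
$$\mathbb E\,g(v_1)^j\asymp\frac\nu n\,h^{-j},\qquad1\le j\le8 .$$
Expanding powers of $\Phi=\frac t2\sum_ig(v_i)^2$, we get
$$\mathbb E\,\Phi^j\le C\nu\,(t/h^2)^j,\qquad1\le j\le4.\tag{E.1}$$
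By Jensen's inequality $c\le Z\le1$, and so $\mu\le C\gamma$.

We have $|\nabla\Phi|^2=2t\Phi$ and $\|\nabla^2\Phi\|_{\rm tr}=tn_+$. Also,
$$\mathbb E(n_+-k)_+\le\mathbb E\binom{n_+}{k+1}\le\frac{\nu^{k+1}}{(k+1)!}.$$
Invariance under permutations and sign changes makes $M$ a multiple of the identity. These facts give all the upper bounds in (i).

For the lower bound, let $\dim V=r\le n/2$. Expand $g^2=\sum_jc_jh_j$ in orthonormal one-dimensional Hermite polynomials; only even $j$ occur. The projection $\mathbb E_V$ acts as $P^{\otimes j}$ on Hermite degree $j$. Hence
$$\mathbb E\big[h_j(v_i)\,\mathbb E_Vh_j(v_{i'})\big]=(P_{ii'})^j .$$
For even $j\ge2$, we have $\sum_{i,i'}(P_{ii'})^j\le\sum_{i,i'}(P_{ii'})^2=r$. It follows that
$$\|\Phi-\mathbb E_V\Phi\|^2\ge\frac{t^2}4\,(n-r)\operatorname{Var}\big(g(v_1)^2\big)\ge\frac{c\,t^2}{h^4}.$$
Since $|\sqrt Zf-1+\Phi/2|\le\Phi^2/8$, the bound (E.1) gives
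$$\|f-\mathbb E_Vf\|\ge\frac{c\,t}{h^2}-\frac{C\,t^2}{h^4}.$$
When $t/\log n$ is small enough, this and (2.2) prove (i).

For (ii), take $t=1$ and $\nu=n^{-1/2}$. As $\mu$ is a product measure,
$$T(0)=n\lambda_1\ge n\,\mathbb E\big[g(v_1)^2e^{-g(v_1)^2/2}\big]\ge\frac{c\,\nu}{\log n}.$$
On the other hand, $e_{\rm loc}(1)^2\le C\nu^2$. By (2.1) and (E.1), $\|\nabla^2f\|^2\le C\,\mathbb E(\Phi^2+n_+)\le C\nu$, so $\omega(d)^2\le C\nu/d$.

Given the constant in (4.4), take $n=\lfloor e^{c'd}\rfloor$ with $c'>0$ small enough. For large $d$, the first term on the right of (4.4) is then at most $T(0)/2$. The case $r=0$ forces $K\ge n/2$. ∎

**Proposition 5.2.** The function $f=(1+p^2)/\|1+p^2\|$ is a polynomial of degree $d$, so $\omega(d)=0$. The $zz$-block of $\nabla^2p$ vanishes, so $\nabla^2p$ has rank at most $2mq$. Hence $\nabla^2\Phi$ has rank at most $k$.

Let $\dim V\le m^q/2$. Enlarging $V$ can only decrease $\|f-\mathbb E_Vf\|$. We may therefore replace $V$ by $\mathbb R^{mq}\oplus V'$, where $V'$ is its projection to the $z$-space. Let $P'$ be the orthogonal projection onto $V'$.

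Write $w=m^{-q/2}\,x^1\otimes\cdots\otimes x^q$ and $\hat w=w/|w|$. The direction $\hat w$ is independent of $|w|$, and $\mathbb E\hat w\hat w^{\mathsf T}=m^{-q}I$. Thus $s=|P'\hat w|^2$ has mean at most $\frac12$.

Given $x^1,\dots,x^q$, the variable $(\hat w\cdot z)^2$ has variance 2. Its conditional expectation given $P'z$ has variance $2s^2$. Consequently
$$\|p^2-\mathbb E_Vp^2\|^2=2\,\mathbb E|w|^4\;\mathbb E(1-s^2)\ge\mathbb E|w|^4 .$$
Since $\mathbb E|w|^2=1$, we also have $\|1+p^2\|^2=3+3\,\mathbb E|w|^4\le6\,\mathbb E|w|^4$. Hence $\|f-\mathbb E_Vf\|^2\ge\frac16$, and (2.2) gives the bound on $e_{\rm glob}$.

Finally, let $r=\lfloor m^q/2\rfloor$. The Poincaré inequality on $V_r^\perp$ gives $T(r)\ge\frac46$. If (4.4) holds with a factor $K$, the iteration in Appendix D gives $T(r)\le e^{-r/K}\operatorname{tr}M\le4d\,e^{-r/K}$. Therefore $K\ge r/\log(6d)$. ∎

**Proposition 5.3.** Here $H=2vv^{\mathsf T}/n$ and $|\nabla\Phi|^2=2\mathcal G^2|v|^2/n$. Under $\gamma$, the variable $\mathcal G$ converges in law to a standard normal variable $\xi$, and each of its moments is bounded in $n$. Thus $Z\ge c$, $\mu\le C\gamma$ and $L\le C$. By rotation invariance, $\bar H$ and $M$ are multiples of the identity, and their traces are bounded.

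Let $\dim V=r\le r_n$, and put $\mathcal G'=(|Qv|^2-(n-r))/\sqrt{2n}$. This variable is independent of $Pv$, and $\|\mathcal G-\mathcal G'\|^2=r/n\to0$. Since $s\mapsto e^{-s^2/4}$ is bounded and Lipschitz,
$$\|f-\mathbb E_Vf\|^2\longrightarrow\frac{\operatorname{Var}(e^{-\xi^2/4})}{\mathbb E\,e^{-\xi^2/2}}=1-\frac{2\sqrt2}3,$$
uniformly over such $V$. The claim follows from (2.2). ∎
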